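# Learning Schedules for Parallelizing Anytime Algorithms: The Case of Few Sample Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal schedule for independent anytime algorithms on one processor is computed from their performance profiles, which in practice are estimated from sample runs. We determine how closely such runs allow the optimum to be approached. We consider a fixed number $n$ of processes, each limited to $T$ steps, and minimize the expected number of steps until one succeeds or all fail. With $N=T^\alpha$ sample runs per process and $T\to\infty$, the best worst-case ratio to the optimal schedule is a step function of $\alpha$. It equals $1$ for $\alpha>1$, $k/(1-e^{-k})$ for $1/(k+1)<\alpha<1/k$ and $1\le k<n$, and $n$ for $\alpha<1/n$. For deterministic learners the middle value is $k+1$. When all the processes have the same profile, there is a single threshold at $\Theta(T^{1/n})$ runs. Below it samples give no worst-case benefit, and above it the ratio tends to $1$. Finally, when the profiles are learned online and every step is paid for, $\Theta(T)$ tasks are necessary to improve on the ratio $n$ by a constant, and sufficient to approach the ratio $1$.

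## 1. Introduction

Suppose that a fast solver has finished almost at once on each of a thousand test problems, while a second solver is reliable but slow. On a new problem the fast solver passes the longest time we have ever recorded for it. How long should we wait before turning to the slow one?

Suppose next that we have several fast solvers, and all of them stall on the same problem. Our records say nothing about which will recover first. How much does this ignorance cost, and how many more tests would remove it?

Suppose finally that there is no testing period, and we learn only while solving a stream of problems. How long must the stream be before learning is guaranteed to beat dividing the processor equally?

These situations share three features:

- Several independent processes compete for one processor, and a single success is enough.
- The best schedule depends on running-time distributions that are known only through samples.
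- An event too rare to appear in the samples may account for most of the expected cost.

Finkelstein, Markovitch, and Rivlin (2003) developed a framework for this scheduling problem, and an algorithm for building optimal schedules when the distributions, or *performance profiles*, are given. In their Latin Square experiments the profile is induced from sample runs, and they name online learning of profiles as a direction for further work. For known profiles and linear cost, the problem is also closely related to the game of Dumitriu, Tetali, and Winkler (2003), which is solved by a form of the Gittins (1979) index.

Other works assume no knowledge of the processes. Kao, Ma, Sipser, and Yin (1998) studied how to interleave algorithms when it is unknown which will finish. Luby, Sinclair, and Zuckerman (1993) gave a universal restart strategy with logarithmic overhead, and Kirkpatrick (2009) analyzed a related hyperbolic division of time.

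Learning a schedule from training problems was studied by Sayag, Fine, and Mansour (2006) and by Streeter, Golovin, and Smith (2007). They allow dependent running times, and their error terms grow with the time limit. Guo, Huang, Tang, and Zhang (2021) exploited independence to obtain nearly tight sample bounds for additive error in Pandora's problem. In algorithm configuration, unseen tails are commonly handled by excluding a small quantile of the runs from the objective (Weisz, György, & Szepesvári, 2018).

The work closest to ours concerns index policies built from imperfect data. Moseley, Newman, Pruhs, and Zhou (2025) showed that the Gittins policy for total completion time is sensitive to errors, and repaired it for predictions whose tails are multiplicatively accurate. Ramakrishna, Harlev, and Scully (2025) and Gast, Gaujal, and Obrecht (2026) studied empirical index policies for queues. These results describe conditions for near-optimality. We ask what can be guaranteed when there are too few samples for near-optimality to be possible.

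For independent processes with a per-run time limit and linear cost, we answer this question with matching bounds. To our knowledge, the resulting trade-off is new. We first construct hard profiles (Section 4), and then a learner that meets the lower bounds (Section 5). We then treat processes with a common profile (Section 6) and online learning (Section 7). The learner borrows two ideas: the prevailing-charge analysis of index policies (Weber, 1992; Dumitriu et al., 2003), and the random threshold used for rent-or-buy problems (Karlin, Manasse, McGeoch, & Owicki, 1994).

## 2. Motivation

We begin with two informal examples.

### 2.1 One Unobserved Tail

Let process $A_2$ always succeed after $T$ steps. Let $A_1$ succeed after one step with probability $1-1/N$, and after two steps otherwise, where $N\ge2$. Running $A_1$ alone costs at most $2$.

With probability at least $1/4$, all $N$ sample runs of $A_1$ take one step. The schedule that gives $A_1$ one step and then runs $A_2$ is then optimal for the empirical profiles, but its true expected cost exceeds $T/N$. Staying with $A_1$ has its own risk, because the same samples are just as likely if its rare runs never succeed.

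This is a rent-or-buy decision, for which the classical ratios are $2$ without randomization and $e/(e-1)$ with it.

### 2.2 Several Unobserved Tails

Now let there be $k$ processes like $A_1$. They all leave the observed range together with probability about $N^{-k}$, and this event may cost about $T$ steps. It therefore matters when $N$ is below $T^{1/k}$. When it occurs, we must divide our time among $k$ unknown tails and also decide when to give up on all of them.

We shall see that this example is the worst case among all profiles.

## 3. A Framework for Scheduling from Samples

We use a discrete version of the shared-resource model of Finkelstein et al. (2003), with linear cost and a time limit for each process. Switching is free, and there is no further deadline on the total time.

There are $n\ge2$ processes. Process $i$ succeeds at its $X_i$-th step, where $X_1,\dots,X_n$ are independent and take values in $\{1,\dots,T\}\cup\{\infty\}$. The value $\infty$ means failure. In our constructions, any value above $T$ is to be read as $\infty$. We represent a *profile* by the function
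$$S_i(t)=P(X_i>t),\qquad t=0,\dots,T,$$
and write $S=(S_1,\dots,S_n)$. Processes with the same profile are called *$F$-equivalent*.

Let $(i,s)$ denote the $s$-th step of process $i$. A *schedule* $\pi$ is an ordering of the $nT$ steps in which $(i,s)$ precedes $(i,s+1)$. Execution ends at the first successful step, or when no steps remain. Only failures are observed before then, so a deterministic adaptive policy is also just a schedule.

Let $\tau(\pi,X)$ be the number of steps executed, and let $\sigma_i(t)$ count the steps of process $i$ among the first $t$ steps of $\pi$. The expected cost is
$$\mathrm{cost}(\pi,S)=E\,\tau(\pi,X)=\sum_{t=0}^{nT-1}\prod_{i=1}^nS_i(\sigma_i(t)).\tag{1}$$
Its minimum over $\pi$ is denoted by $\mathrm{OPT}(S)$, and is at least $1$.

A *learner* knows $n$ and $T$, receives $N$ independent samples of each $X_i$, and returns a schedule. Its *ratio* is
$$\sup_S\ \frac{E\,\mathrm{cost}(\pi,S)}{\mathrm{OPT}(S)},$$
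where the expectation is over the samples and the learner's random choices. We denote the infimum of this ratio over all learners by $R(n,T,N)$, and over deterministic learners by $R_{det}(n,T,N)$.

The *simultaneous strategy* gives each process one step in turn. If some $X_i$ is finite, it takes at most $n\min_iX_i$ steps, while every schedule takes at least $\min_iX_i$. Otherwise every schedule takes $nT$ steps. Hence $1\le R\le R_{det}\le n$.

Throughout, $0<\varepsilon\le1/2$. In the proofs of the theorems it suffices to obtain bounds that tend to the stated values as $\varepsilon\to0$ with $n$ fixed, since $\varepsilon$ can then be rescaled.

**Claim 1** *Give each step a due time $D(i,s)$ that is non-decreasing in $s$. Suppose that for every $t\ge0$, at most $t$ steps are due by time $t$. Then some schedule places every step $(i,s)$ at a position no later than $D(i,s)$.*

**Proof:** Sort the steps by due time, breaking ties by $i$ and then by $s$. The position of a step is at most the number of steps due no later than it. *Q.E.D.*

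In particular, running processes at fractional intensities does not help, since we may take $D(i,s)$ to be the time at which the step is completed. Our lower bounds therefore hold under intensity control as well.

**Claim 2** *Every schedule $\pi$ has a guarded version $\pi^\varepsilon$ such that, for every $S$,*
$$\mathrm{cost}(\pi^\varepsilon,S)\le\min\left\{\frac{\mathrm{cost}(\pi,S)}{1-\varepsilon},\ \frac n\varepsilon\,\mathrm{OPT}(S)\right\}.$$

**Proof:** Let $p(i,s)$ be the position of $(i,s)$ in $\pi$, and put $D(i,s)=\min\{p(i,s)/(1-\varepsilon),\ ns/\varepsilon\}$. At most $(1-\varepsilon)t+\varepsilon t$ steps are due by time $t$, so Claim 1 gives a schedule. If some $X_i$ is finite, this schedule stops within $\tau(\pi,X)/(1-\varepsilon)$ steps and within $(n/\varepsilon)\min_iX_i$ steps. Otherwise all schedules cost the same. *Q.E.D.*

Samples reveal a profile, up to a small relative error, down to a level of order $1/N$. We use this standard fact in the following form.

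**Lemma 1** *Let $\widehat S$ be the empirical profile of $N$ samples from a single profile $S$, and let $0<\theta<1$. With probability at least $1-2/(N\theta\varepsilon^2)$, there is a profile $\widetilde S$ such that*
$$\max(\widetilde S,\theta)=\max(\widehat S,\theta)\qquad\text{and}\qquad(1-\varepsilon)S\le\widetilde S\le(1+\varepsilon)S.$$

The proof appears in Appendix A.1.

## 4. Lower Bounds for Arbitrary Profiles

The ratios in our results are
$$\rho_0=1,\qquad\rho_k=\frac{k}{1-e^{-k}}\quad(1\le k\le n-1),\qquad\rho_n=n.$$
This sequence is strictly increasing, since $k<\rho_k<k+1$ for $1\le k\le n-1$.

### 4.1 Searching Among Unobserved Tails

We first measure the cost of not knowing which of $k$ processes will succeed, or when. For $L>0$, let $J$ be uniform on $\{1,\dots,k\}$, and let $x$ be an independent positive integer with
$$P(x>s)=e^{-ks/L},\qquad s=0,1,\dots\tag{2}$$
We call a scheduler *informed* if it is told $J$ and $x$.

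**Lemma 2** *In each case below, all running times not mentioned are infinite, and expectations are over $(J,x)$.*

1. *Let $k<n$, $L=T$, $X_J=x$ and $X_{k+1}=T$. Every fixed schedule takes at least $L$ steps in expectation. An informed scheduler needs at most $1+L/\rho_k$.*
2. *Let $k=n$, $L=\varepsilon T$ and $X_J=b+x$, for an integer $0\le b\le T/2$. Every fixed schedule takes at least $(1-\varepsilon)L$ steps in expectation. An informed scheduler needs at most $b+1+(1+8\varepsilon)L/n$.*

**Proof:** Suppose that processes $1,\dots,k$ have received $\sigma_1,\dots,\sigma_k$ steps, $h$ in total. By convexity, the probability that none of these steps has succeeded is at least
$$\frac1k\sum_{j=1}^ke^{-k\sigma_j/L}\ge e^{-h/L}.\tag{3}$$

In the first case, let $h$ be the number of steps of processes $1,\dots,k$ that precede $(k+1,T)$. By (3), the $r$-th of them is executed with probability at least $e^{-(r-1)/T}$. Each step of process $k+1$ is executed with probability at least $e^{-h/T}$. The expected cost is therefore at least
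$$\sum_{r=0}^{h-1}e^{-r/T}+Te^{-h/T}\ge T(1-e^{-h/T})+Te^{-h/T}=T.$$
An informed scheduler pays $E\min(x,T)=\sum_{s<T}e^{-ks/T}\le1+T/\rho_k$.

In the second case, (3) bounds the expected cost from below by
$$\sum_{h<nT}e^{-h/L}\ge L(1-e^{-n/\varepsilon})\ge(1-\varepsilon)L.$$
An informed scheduler pays at most $b+x+nT\cdot\mathbf 1\{b+x>T\}$. We have $Ex\le1+L/n$. Using $e^{-y}\le2/y^2$, we also have
$$nT\,P(b+x>T)\le nTe^{-n/(2\varepsilon)}\le8\varepsilon L/n.$$
*Q.E.D.*

### 4.2 Hiding the Search from the Samples

We now place this search inside an event that the samples are likely to miss.

**Theorem 1** *For every $n$ and $\varepsilon$ there is $c>0$ such that, whenever $1\le k\le n$ and $1\le N\le cT^{1/k}$,*
$$R(n,T,N)\ge\rho_k-\varepsilon\qquad\text{and}\qquad R_{det}(n,T,N)\ge\min(k+1,n)-\varepsilon.$$

**Proof:** Put $\delta=\varepsilon/(kN)$. For each pair $(J,x)$ we define profiles as follows. Each of the processes $1,\dots,k$ is independently *easy* with probability $1-\delta$, and *hard* otherwise. An easy process succeeds at its first step. When process $J$ is hard it succeeds at step $x$, and every other hard process fails. If $k<n$, process $k+1$ always succeeds at step $T$, and the remaining processes always fail.

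Take $L$ from the relevant case of Lemma 2, with $b=0$. Since $\delta^kL\ge\varepsilon(\varepsilon/(kc))^k$, a sufficiently small $c$ ensures
$$\delta^kL\ge n(n+1)/\varepsilon.\tag{4}$$

Draw $(J,x)$ as in (2). With probability at least $1-\varepsilon$, all $kN$ sample runs of the first $k$ processes are easy. This event is independent of $(J,x)$ and determines the entire sample. Given the event, the learner's schedule is thus independent of $(J,x)$. On the new task, all $k$ processes are hard with probability $\delta^k$. By Lemma 2, the learner's cost, averaged over $(J,x)$, is at least
$$(1-\varepsilon)^2\delta^kL.$$

A scheduler that knows the profiles can try the first step of each of the $k$ processes and then act as the informed scheduler. By Lemma 2, (4) and $\rho_k\le n$, the average of $\mathrm{OPT}$ is at most
$$n+1+(1+8\varepsilon)\delta^kL/\rho_k\le(1+9\varepsilon)\delta^kL/\rho_k.$$
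Hence $R\ge\rho_k(1-\varepsilon)^2/(1+9\varepsilon)$. For $k=n$, this proves the deterministic bound too.

Now let $k<n$, and consider the schedule that a deterministic learner returns when all these sample runs are easy. Among processes $1,\dots,k$, let $J$ have the fewest steps before $(k+1,T)$. Call this number $y$, and choose $x=y+1$. If all $k$ processes are hard, the schedule runs until $(k+1,T)$. The learner's cost is therefore at least $(1-\varepsilon)\delta^k(ky+T)$, while $\mathrm{OPT}\le k+1+\delta^ky$. From $y\le T$ and (4),
$$\frac{k+1+\delta^ky}{\delta^k(ky+T)}\le\frac{k+1}{\delta^kT}+\frac1{k+1}\le\frac{1+\varepsilon}{k+1}.$$
Thus $R_{det}\ge(k+1)(1-\varepsilon)/(1+\varepsilon)$. *Q.E.D.*

## 5. An Optimal Learner for Arbitrary Profiles

In Theorem 1, the observed part of each profile is trivial. In general, the processes may require elaborate interleaving and may leave their observed ranges at different times. In this section we show that these complications do not increase the ratio.

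Fix $0\le k\le n-1$, and put
$$\gamma=\frac1{2n}\left(\frac{\varepsilon}{nT}\right)^{1/(k+1)},\qquad q=\lceil2/\varepsilon\rceil,\qquad\theta=\varepsilon\gamma\,2^{-q-1}.\tag{5}$$
We first assume that the scheduler knows the functions $G_i=\max(S_i,\theta)$ exactly, and knows nothing else. Section 5.3 removes this assumption. We use the convention $\infty\cdot0=0$.

### 5.1 Scheduling by Ranks: an Algorithm

Consider one process, and omit its subscript. Write
$$f(s)=S(s-1)-S(s),\qquad g(s)=G(s-1)-G(s),\qquad M(t)=\sum_{s=0}^{t-1}S(s)=E\min(X,t).$$
Let $d$ be the least $t$ with $G(t)=G(T)$. We call the process *truncated* if $G(T)=\theta$, and *complete* otherwise.

For $s<d$ we have $G(s)=S(s)$, so $G$ determines $M(0),\dots,M(d)$. For a complete process, $G=S$, and $f(s)=0$ for $s>d$. For a truncated process, $d\ge1$ and $S(d)\le G(d)=\theta$.

We give each step two values. The first is the usual prevailing charge, computed from $G$. Start with $a_0=0$. While $a_{j-1}<d$, let
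$$\lambda_j=\min\left\{\frac{M(t)-M(a_{j-1})}{G(a_{j-1})-G(t)}\ :\ a_{j-1}<t\le d,\ \ G(t)<G(a_{j-1})\right\},$$
and let $a_j$ be the largest minimizer. The steps in $(a_{j-1},a_j]$ form a *block*. The numbers $\lambda_j$ increase, since $\lambda_{j+1}\le\lambda_j$ would make $a_{j+1}$ at least as good a choice as $a_j$. Put $Y(s)=\lambda_j$ on the $j$-th block, and $Y(s)=\infty$ for $s>d$, including $s=\infty$.

For $a_{j-1}\le t\le a_j$, the definition gives
$$\lambda_j\big(G(a_{j-1})-G(t)\big)\le M(t)-M(a_{j-1}),$$
with equality at $t=a_j$. Summing over blocks, we obtain
$$\sum_{s=1}^tY(s)g(s)\le M(t)\qquad(t\le d).\tag{6}$$
Subtracting the inequality from the equality, we obtain
$$M(a_j)-M(t)\le\lambda_j\big(G(t)-G(a_j)\big)\le\lambda_j\big(S(t)-S(a_j)\big)\qquad(a_{j-1}\le t<a_j).\tag{7}$$

The second value governs exploration of the tail. For a truncated process, put
$$\beta=\lceil M(d)/\gamma\rceil,\qquad W(s)=\max(\beta,s),$$
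so that $W(\infty)=\infty$. For a complete process, put $W\equiv\infty$.

Given a number $U\in(0,1]$, the algorithm builds a schedule $\pi_U$ as follows:

1. Compute $Y_i$ and $W_i$ from $G_i$ for each process.
2. Give step $(i,s)$ the *rank* $\min\{Y_i(s),\ W_i(s)/U\}$.
3. Sort the steps by rank, breaking ties by $i$ and then by $s$.

Ranks are non-decreasing in $s$, so $\pi_U$ is a valid schedule.

### 5.2 The Cost of the Rank Schedule

We compare $\pi_U$ with the optimal schedule through an intermediate quantity. Let $\Omega$ be the event that some $X_i$ is finite. Put $\ell_i=\min(Y_i,W_i)$. Let $\phi_i=T$ for a truncated process, and $\phi_i=T-d_i$ for a complete one. Define
$$B=E\left[\mathbf 1_\Omega\min_i\ell_i(X_i)\right]+P(\Omega^c)\sum_i\phi_i.$$

**Lemma 3** *For all profiles, $B\le(1+\varepsilon)\,\mathrm{OPT}(S)$.*

Thus knowledge of the hidden tails cannot bring the cost much below $B$. The proof appears in Appendix A.2. It uses the gap between $\gamma$ and $\theta$ to find a point where the accounting can pass from $Y$ to $W$ with little loss.

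**Lemma 4** *With the parameters (5), the following bounds hold.*

1. *$\mathrm{cost}(\pi_1,S)\le(k+1)B+\varepsilon$.*
2. *If $k\ge1$ and $U$ has density $ke^{ku}/(e^k-1)$ on $(0,1]$, then $E_U\,\mathrm{cost}(\pi_U,S)\le\rho_kB+\varepsilon$.*
3. *If the processes are $F$-equivalent, then $\mathrm{cost}(\pi_1,S)\le B+\varepsilon$.*

**Proof:** Fix $U$, and put $Z=\min_iY_i(X_i)$ and $V=\min_iW_i(X_i)$. On $\Omega$, execution stops at a step of rank $\Lambda=\min(Z,V/U)$. This rank is almost surely finite, because a complete process has probability zero of succeeding after step $d_i$.

Call $(i,s)$ *planned* if $Y_i(s)$ is finite and $Y_i(s)\le W_i(s)/U$. We count planned and unplanned steps separately.

*Planned steps.* Since $W_i$ is non-decreasing, the planned steps of a block form a suffix $(t,a_j]$ of it. They have the same rank, so they are consecutive in $\pi_U$. Let $w$ be the probability that all the steps of other processes placed before this suffix fail.

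The expected number of steps executed in the suffix is $w(M_i(a_j)-M_i(t))$. The probability of stopping with a success in it is $w(S_i(t)-S_i(a_j))$. By (7), the former is at most $\lambda_j$ times the latter. We may therefore pay for all planned steps, in expectation, by charging $\Lambda$ whenever the successful step is planned. In that case $\Lambda=Z$ and $UZ\le V$. The expected number of planned steps executed is thus at most
$$E\big[\mathbf 1_\Omega\,Z\,\mathbf 1\{UZ\le V\}\big].\tag{8}$$

*Unplanned steps.* Call process $i$ *late* if it is truncated and $Y_i(X_i)\ge\beta_i$. For a truncated process, $f=g$ before $d$, and $f(d)-g(d)+S(d)=\theta$. By (6), its probability of being late is at most
$$\sum_{s\le d:\ Y(s)\ge\beta}g(s)+\theta\le\frac{M(d)}\beta+\theta\le2\gamma.$$
Let $K$ be the number of late processes. By independence and (5),
$$nT\cdot P(K>k)\le nT(2n\gamma)^{k+1}=\varepsilon.\tag{9}$$

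Suppose that $\Omega$ occurs and an unplanned step $(i,s)$ is executed. Its rank is $W_i(s)/U\le\Lambda<\infty$. Hence process $i$ is truncated, and
$$s\le W_i(s)\le\min(UZ,V).$$
Moreover, $X_i\ge s$, so $Y_i(X_i)\ge Y_i(s)>W_i(s)/U\ge\beta_i$, and the process is late. On $\Omega$, therefore, at most $K\min(UZ,V)$ unplanned steps are executed, and never more than $nT$. On $\Omega^c$, at most $\sum_i\phi_i$ are executed. Together with (8) and (9), this gives
$$\mathrm{cost}(\pi_U,S)\le E\Big[\mathbf 1_\Omega\Big(k\min(UZ,V)+Z\,\mathbf 1\{UZ\le V\}\Big)\Big]+P(\Omega^c)\sum_i\phi_i+\varepsilon.\tag{10}$$

Note that $\min(Z,V)=\min_i\ell_i(X_i)$. For $U=1$, the expression in parentheses in (10) is at most $(k+1)\min(Z,V)$, which proves part 1.

For part 2, we average this expression over $U$. If $Z=\infty$, it equals $kV\le\rho_kV$. Otherwise put $r=\min(V/Z,1)$. The average is
$$Z\left(k\int_0^r\frac{e^k-e^{ku}}{e^k-1}\,du+\frac{e^{kr}-1}{e^k-1}\right)=Zr\,\frac{ke^k}{e^k-1}=\rho_k\min(Z,V).$$

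For part 3, suppose that an unplanned step is executed on $\Omega$. Then all the processes are truncated, they share the same $\beta$, and $Z\ge\Lambda\ge\beta$. So all of them are late, and $K=n>k$. The unplanned steps on $\Omega$ are thus covered by (9) alone, and the term $k\min(UZ,V)$ can be removed from (10). *Q.E.D.*

### 5.3 Using Empirical Profiles

**Theorem 2** *For every $n$ and $\varepsilon$ there is $C$ such that, whenever $0\le k\le n-1$ and $N\ge CT^{1/(k+1)}$,*
$$R(n,T,N)\le\rho_k+\varepsilon\qquad\text{and}\qquad R_{det}(n,T,N)\le k+1+\varepsilon.$$

**Proof:** The learner applies the algorithm to the functions $\max(\widehat S_i,\theta)$ and returns the guarded version of the result. It takes $U=1$ if it must be deterministic or if $k=0$. Otherwise it draws $U$ as in Lemma 4. Let $\rho$ be the corresponding factor, $k+1$ or $\rho_k$.

By (5), we can choose $C$ so that $N\ge2n^2/(\theta\varepsilon^4)$. Then, except with probability $\varepsilon^2/n$, Lemma 1 provides profiles $\widetilde S_i$ for all $i$. In this event, the input of the algorithm is exactly $\max(\widetilde S_i,\theta)$, so Lemmas 3 and 4 apply to $\widetilde S$. By (1), replacing $S$ with $\widetilde S$ multiplies the cost of any schedule by a factor between $(1-\varepsilon)^n$ and $(1+\varepsilon)^n$.

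We use the first bound of Claim 2 in this event, and the second bound outside it. The learner's ratio is at most
$$\frac{(1+\varepsilon)^n}{(1-\varepsilon)^{n+1}}\big((1+\varepsilon)\rho+\varepsilon\big)+\frac{\varepsilon^2}n\cdot\frac n\varepsilon,$$
which tends to $\rho$ as $\varepsilon\to0$. *Q.E.D.*

Theorems 1 and 2, together with $1\le R\le R_{det}\le n$, give our main result.

**Corollary 1** *Fix $n$ and $\alpha>0$ such that $1/\alpha$ is not an integer, and let $k=\min(\lfloor1/\alpha\rfloor,n)$. Then*
$$\lim_{T\to\infty}R(n,T,\lceil T^\alpha\rceil)=\rho_k,\qquad\lim_{T\to\infty}R_{det}(n,T,\lceil T^\alpha\rceil)=\min(k+1,n).$$
*Moreover, for $1\le j\le n$ and any fixed target ratio in $(\rho_{j-1},\rho_j)$, the number of sample runs per process needed by a randomized learner is $\Theta(T^{1/j})$.*

For example, the limiting ratios for four processes are as follows.

| Sample runs | Randomized | Deterministic |
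|---|---|---|
| $N\gg T$ | $1$ | $1$ |
| $T^{1/2}\ll N\ll T$ | $\approx1.582$ | $2$ |
| $T^{1/3}\ll N\ll T^{1/2}$ | $\approx2.313$ | $3$ |
| $T^{1/4}\ll N\ll T^{1/3}$ | $\approx3.157$ | $4$ |
| $N\ll T^{1/4}$ | $4$ | $4$ |

## 6. Learning for $F$-Equivalent Processes

In the Latin Square application of Finkelstein et al. (2003), all the processes have the same profile. Suppose that the learner knows this and receives $N$ samples of the common profile. Denote the best ratio by $R_{eq}(n,T,N)$, and let
$$\kappa_n=\sup_TR_{eq}(n,T,0)$$
be the ratio that can be guaranteed without samples. Clearly $R_{eq}\le\kappa_n\le n$. In this setting the intermediate levels disappear.

**Theorem 3** *For every $n$ and $\varepsilon$ there are $c,C>0$ such that:*

1. *If $1\le N\le cT^{1/n}$, then $R_{eq}(n,T,N)\ge\kappa_n-\varepsilon$.*
2. *If $N\ge CT^{1/n}$, then a deterministic learner has ratio at most $1+\varepsilon$ on $F$-equivalent processes.*

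**Proof:** For part 2, repeat the proof of Theorem 2 with $k=n-1$ and $U=1$. Use the same $\widehat S$ and $\widetilde S$ for all the processes, and apply part 3 of Lemma 4.

For part 1, choose $T_0$ with $R_{eq}(n,T_0,0)>\kappa_n-\varepsilon$. Put $m=\lfloor T/T_0\rfloor$ and $\delta=\varepsilon/N$. A sufficiently small $c$ ensures $\delta^nm\ge(n+1)/\varepsilon$.

Let $\pi$ be the random schedule returned when every sample equals $1$. The order in $\pi$ of the steps $(i,ms)$, $1\le s\le T_0$, defines a random schedule $\pi^0$ for the limit $T_0$. By the choice of $T_0$, some common profile $S^0$ satisfies
$$E\,\mathrm{cost}(\pi^0,S^0)\ge(\kappa_n-\varepsilon)\,\mathrm{OPT}(S^0).$$

Define a profile $S$ as follows. A process is easy, with $X_i=1$, with probability $1-\delta$. Otherwise it is hard, and $X_i=mX_i^0$, where $X_i^0$ is drawn from $S^0$. When all the processes are hard, $\tau(\pi,X)\ge m\,\tau(\pi^0,X^0)$. All the samples are easy with probability at least $1-\varepsilon$, so the learner pays at least
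$$(1-\varepsilon)\,\delta^nm\,(\kappa_n-\varepsilon)\,\mathrm{OPT}(S^0).$$

Knowing $S$, we can try the first step of every process and then follow the optimal schedule for $S^0$, stretched by a factor of $m$. Leftover steps go at the end. Since $nT\le(m+1)nT_0$, this gives
$$\mathrm{OPT}(S)\le n+\delta^n(m+1)\,\mathrm{OPT}(S^0)\le(1+\varepsilon)\,\delta^nm\,\mathrm{OPT}(S^0).$$
Dividing the two bounds completes the proof. *Q.E.D.*

The next theorem estimates the size of the jump at this threshold. Write $H_n=\sum_{j=1}^n1/j$.

**Theorem 4** *For every $n\ge2$, $1<\kappa_n\le H_n$. Moreover, $\kappa_n\ge\ln n-\ln\ln n-O(1)$ as $n\to\infty$.*

The proof appears in Appendix A.3. The upper bound gives process $j$ a share proportional to $1/j$, an idea familiar from hyperbolic dovetailing (Kirkpatrick, 2009).

## 7. Online Learning of Profiles

So far the sample runs have been free. Suppose instead that we must handle $Q$ tasks in sequence, with running times drawn independently from the same unknown profiles $S_1,\dots,S_n$.

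The scheduler knows $n$, $T$ and $Q$, and sees only the outcomes of the steps it executes. It may leave a task once a step has succeeded or all steps have failed. It may also continue the other processes after a success in order to learn about them, paying for these steps as usual. Its ratio is the supremum, over $S$, of its expected total cost divided by $Q\cdot\mathrm{OPT}(S)$.

**Theorem 5** *For every $n$ and $\varepsilon$ there are $c,C>0$ such that:*

1. *If $1\le Q\le cT$, every randomized online scheduler has ratio at least $n-\varepsilon$.*
2. *If $Q\ge CT$, some deterministic online scheduler has ratio at most $1+\varepsilon$.*

The proof appears in Appendix A.4. The contrast with Corollary 1 has a simple cause. Free samples reveal the typical behavior even of slow processes. An online scheduler that sees only cheap tasks cannot afford to run those processes to completion, so all $n$ of them are still unknown when a hard task arrives.

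## 8. Conclusions

We have determined how far the assumption of known performance profiles can be relaxed when independent processes share a processor and the cost is linear. For a fixed number of processes, the best worst-case guarantee improves in jumps, at sample sizes of order $T^{1/n},\dots,T^{1/2},T$. Between consecutive thresholds, additional samples do not improve the limiting ratio. A single rank rule attains all the intermediate levels. For processes with a common profile, and for online learning, only one threshold remains.

These results concern worst-case profiles and large $T$. We have not optimized the constants, and those obtained for the upper bounds of Theorems 2 and 3 are exponential in $1/\varepsilon$.

Several questions remain:

- Finding the ratio within the transition ranges $N=\Theta(T^{1/k})$;
- Determining the trade-off when $n$ grows with $T$;
- Closing the additive gap in Theorem 4;
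- Extending the analysis to a deadline on the total time, and to nonlinear costs.

## Appendix A. Formal Proofs

### A.1 Proof of Lemma 1

We must find a profile that is relatively close to $S$ and agrees with $\widehat S$ above the level $\theta$.

**Proof:** Generate the samples by the quantile transformation from independent uniform variables $\xi_1,\dots,\xi_N$ on $(0,1)$. Then $\widehat S(t)=\Gamma(S(t))$, where $\Gamma(v)=|\{j:\xi_j<v\}|/N$.

A point known to lie below $v$ lies below $v'<v$ with probability $v'/v$. Hence $\Gamma(v)/v$ is a martingale as $v$ decreases. It has mean $1$, and its variance at $v=\theta/2$ is at most $2/(N\theta)$. By Doob's maximal inequality, with probability at least $1-2/(N\theta\varepsilon^2)$,
$$|\Gamma(v)-v|\le\varepsilon v\qquad\text{for all }v\in[\theta/2,1].\tag{11}$$

Assume (11). Put $\widetilde S(t)=\widehat S(t)$ where $\widehat S(t)>\theta$, and $\widetilde S(t)=\min(S(t),\theta)$ elsewhere. This function is non-increasing, equals $1$ at $t=0$, and satisfies $\max(\widetilde S,\theta)=\max(\widehat S,\theta)$.

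If $\widehat S(t)>\theta$, then $S(t)\ge\theta/2$, because $\Gamma(\theta/2)\le\theta$. The required bounds then follow from (11). If $\widehat S(t)\le\theta<S(t)$, then
$$(1-\varepsilon)S(t)\le\widehat S(t)\le\theta=\widetilde S(t)\le S(t).$$
In the remaining case, $\widetilde S(t)=S(t)$. *Q.E.D.*

### A.2 Proof of Lemma 3

We must show that $B\le(1+\varepsilon)\,\mathrm{cost}(\pi,S)$ for every schedule $\pi$.

**Proof:** We first prove, for each process and each $1\le t\le T$, that
$$\sum_{s=1}^t\ell(s)f(s)+\mathbf 1\{t=T\}\,\phi\,S(T)\le(1+\varepsilon)M(t).\tag{12}$$

For a complete process, (12) follows from (6), because $f$ vanishes after $d$ and $M(T)=M(d)+(T-d)S(T)$. For a truncated process and $t<d$, it follows directly from (6).

It remains to consider a truncated process and $t\ge d$. We claim that some integer $1\le z\le d$ satisfies
$$W(z)\,G(z)\le\varepsilon M(d).\tag{13}$$
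Since $M(d)\ge1$, we have $\beta\le2M(d)/\gamma$. If $d\le2^q\beta$, take $z=d$. Then $W(d)G(d)\le2^q\beta\theta\le\varepsilon M(d)$ by (5). Otherwise the points $z_j=2^j\beta$, $0\le j\le q$, all lie below $d$, and
$$M(d)\ge\sum_{j=1}^q(z_j-z_{j-1})\,S(z_j)=\frac12\sum_{j=1}^qW(z_j)\,G(z_j).$$
One term of the last sum is at most $2M(d)/q\le\varepsilon M(d)$, which proves (13).

Now $f(s)=g(s)$ for $s<z$, and $f(z)=g(z)+G(z)-S(z)$. Hence the left side of (12) is at most
$$\sum_{s\le z}Y(s)g(s)+\left[W(z)\big(G(z)-S(z)\big)+\sum_{z<s\le t}W(s)f(s)+W(t)S(t)\right].$$
The first sum is at most $M(z)$ by (6). In the bracket, the coefficients of the values of $W$ add up to $G(z)$, and $W(s)\le W(z)+(s-z)$ for $s\ge z$. The bracket is therefore at most
$$W(z)G(z)+\sum_{z<s\le t}(s-z)f(s)+(t-z)S(t)=W(z)G(z)+M(t)-M(z).$$
Together with (13) and $M(d)\le M(t)$, this proves (12).

Now fix a schedule $\pi$. Let $w_i(s)$ be the probability that all the steps of other processes placed before $(i,s)$ fail. This function is non-increasing in $s$, and
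$$\mathrm{cost}(\pi,S)=\sum_i\sum_{s=1}^Tw_i(s)S_i(s-1).$$
Put $w_i(T+1)=0$. Multiplying (12) by $w_i(t)-w_i(t+1)\ge0$ and summing over $t$ and $i$, we get
$$\sum_i\sum_{s=1}^Tw_i(s)f_i(s)\ell_i(s)+\sum_iw_i(T)S_i(T)\phi_i\le(1+\varepsilon)\,\mathrm{cost}(\pi,S).$$

The product $w_i(s)f_i(s)$ is the probability that $\pi$ stops with a success at $(i,s)$. The double sum is therefore at least $E[\mathbf 1_\Omega\min_i\ell_i(X_i)]$. Also, $w_i(T)S_i(T)\ge\prod_jS_j(T)=P(\Omega^c)$. So the left side is at least $B$. *Q.E.D.*

### A.3 Proof of Theorem 4

We prove the three bounds on $\kappa_n$ in turn.

**Proof:** *The upper bound.* Take an optimal schedule for a common profile, and sort each vector $(\sigma_1(t),\dots,\sigma_n(t))$ in decreasing order. Consecutive sorted vectors differ by an increase of one in a single coordinate, so they define a schedule $\pi^*$. By the symmetry of (1), $\pi^*$ is also optimal. In $\pi^*$, step $(j,s)$ has position at least $js$.

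The due times $D(j,s)=jsH_n$ satisfy the condition of Claim 1 and do not depend on the profile. For every $X$, the resulting schedule takes at most $H_n\tau(\pi^*,X)$ steps. Thus $\kappa_n\le H_n$.

*The strict inequality.* Take $T=2$. A schedule whose first two steps belong to different processes is suboptimal when every $X_i$ equals $2$. Every other schedule is suboptimal when $X_i$ is $1$ or $\infty$ with equal probabilities. Indeed, for that profile, executing all the first steps first minimizes every term of (1), and is strictly better at $t=2$. A random schedule belongs to one of these two finite classes with probability at least $1/2$. Hence $\kappa_n>1$.

*The logarithmic lower bound.* Let $n$ be large, and put $T=n^2$ and $m=n/(3\ln n)$. For $v\in[1/m,1]$, draw a positive integer $x$ with $P(x>s)=e^{-s/(vn)}$. Consider the common profile under which $X_i=x$ with probability $1-e^{-v}$, and $X_i=\infty$ otherwise. We average costs over $x$ and integrate them with respect to $dv/v$. The ratio of any random schedule is at least its integrated cost divided by the integrated optimum.

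Running each process for $x$ steps in turn shows that
$$\mathrm{OPT}\le\frac{x}{1-e^{-v}}+nT\big(e^{-vn}+\mathbf 1\{x>T\}\big).$$
The average of the right side over $x$ is at most $(1+vn)(1+1/v)+2$. Hence the integrated optimum is at most
$$n\big(\ln m+O(1)\big).\tag{14}$$

Now fix a schedule and a time $t$. Order the step counts as $\sigma_1\ge\dots\ge\sigma_n$, so that their sum is $t$. If $\nu$ of them are at least $x$, the probability of no success so far is
$$e^{-v\nu}=\sum_{j=\nu+1}^\infty(e^v-1)e^{-vj}\ge\sum_{j=1}^nve^{-vj}\,\mathbf 1\{\sigma_j<x\}.$$
Average over $x$, integrate, and substitute $u=vj$ in the $j$-th term. The result is at least
$$\sum_{j=1}^n\int_{1/m}^1e^{-vj-\sigma_j/(vn)}\,dv\ \ge\ \int_{1/m}^{n/m}e^{-u}\sum_{u\le j\le um}\frac1j\,e^{-j\sigma_j/(un)}\,du.$$

Put $h(u)=\sum_{u\le j\le um}1/j$, which is positive throughout this range. By convexity, the inner sum is at least $h(u)e^{-t/(unh(u))}$. We sum over $t<nT=n^3$. Since $unh(u)\le3nH_n\ln n$, for large $n$ the integrated cost is at least
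$$\left(1-\frac1n\right)n\int_{1/m}^{n/m}ue^{-u}h(u)^2\,du.$$

We have $h(u)\ge\ln\big(um/(u+1)\big)\ge\ln m-1/u$. Therefore
$$h(u)^2\ge2h(u)\ln m-\ln^2m\ge\ln^2m-\frac{2\ln m}u.$$
Also, $\int_{1/m}^{n/m}ue^{-u}du=1-O(1/n)$. The integrated cost of every schedule is thus at least $n(\ln^2m-O(\ln m))$. Dividing by (14) gives
$$\kappa_n\ge\ln m-O(1)=\ln n-\ln\ln n-O(1).$$
*Q.E.D.*

### A.4 Proof of Theorem 5

We show that $cT$ tasks are too few to improve on the ratio $n$, and that $CT$ tasks suffice for near-optimality.

**Proof:** *The lower bound.* We may assume that the scheduler has ratio at most $n$. Consider the *base profiles*, under which $X_1=1$ always and all the other processes fail. Here $\mathrm{OPT}=1$, so the expected total cost is at most $nQ$.

Put $b=\lceil nQ/\varepsilon\rceil$. By Markov's inequality, with probability at least $1-\varepsilon$ over its random choices, the scheduler executes at most $b$ steps in total on the base profiles. Call such choices *frugal*.

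Put $\delta=\varepsilon/Q$ and $L=\varepsilon T$. For small $c$, we have $b\le T/2$ and $\delta L\ge n(n+2)/\varepsilon$. Draw $(J,x)$ as in (2) with $k=n$, and define new profiles. Process $1$ is easy, with $X_1=1$, with probability $1-\delta$, and is hard otherwise. Apart from these easy runs, process $J$ succeeds at step $b+x$ and all the other processes fail.

Trying $(1,1)$ first and then acting as in Lemma 2 shows that the average of $\mathrm{OPT}$ is at most
$$1+\delta\big(b+1+(1+8\varepsilon)L/n\big)\le n+2+(1+8\varepsilon)\delta L/n\le(1+9\varepsilon)\delta L/n.$$

Fix frugal choices and one of the $Q$ tasks. With probability at least $(1-\varepsilon)\delta$, independently of $(J,x)$, this is the first task on which process $1$ is hard. In that event the earlier tasks proceed exactly as under the base profiles, because no process receives more than $b$ steps in them. The order of steps on the present task, up to its first success, is then a schedule independent of $(J,x)$. By Lemma 2, its expected cost is at least $(1-\varepsilon)L$.

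The average total cost is therefore at least $Q(1-\varepsilon)^3\delta L$, and the ratio is at least $n(1-\varepsilon)^3/(1+9\varepsilon)$.

*The upper bound.* Put $\mu_i=E\min(X_i,T)$. We first show that if $\theta_i\le\varepsilon\mu_i/(nT)$ and $G_i=\max(S_i,\theta_i)$, then every schedule satisfies
$$\mathrm{cost}(\pi,S)\le\mathrm{cost}(\pi,G)\le(1+\varepsilon)^n\,\mathrm{cost}(\pi,S).\tag{15}$$
Replace the profiles one at a time. When $S_i$ is replaced, let $w(t)$ be the product of the other factors in (1). The cost grows by at most $\theta_i\sum_tw(t)$. Both $w(t)$ and $S_i(\sigma_i(t))$ are non-increasing, and $\sum_tS_i(\sigma_i(t))\ge\mu_i$. Chebyshev's sum inequality gives
$$\sum_tS_i(\sigma_i(t))\,w(t)\ge\frac{\mu_i}{nT}\sum_tw(t).$$
Each replacement thus multiplies the cost by at most $1+\varepsilon$, which proves (15).

Put $\zeta=\varepsilon^2/(2n^2)$ and $A=\lceil2n/(\zeta^2\varepsilon^3)\rceil$. The scheduler handles the first $(A+1)T$ tasks by the simultaneous strategy. On some of them it takes a sample of process $i$, by continuing that process until it succeeds or reaches step $T$. For each process, sampling takes place on consecutive tasks, in two stages:

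1. Take samples until their total length is at least $T$. Let $r_i\le T$ be their number.
2. Take $Ar_i$ further samples, and let $\widehat S_i$ be their empirical profile.

The first stage takes at most $2T$ steps, so Wald's identity gives $\mu_iEr_i\le2T$. The second stage then takes at most $2AT$ steps in expectation. Including the simultaneous strategy, the expected cost of these tasks is at most $3n(A+1)T\cdot\mathrm{OPT}(S)$. For large $C$, this is at most $\varepsilon Q\cdot\mathrm{OPT}(S)$.

Now put $\theta_i=\zeta\varepsilon/(nr_i)$ and $\widehat G_i=\max(\widehat S_i,\theta_i)$. On all later tasks, the scheduler uses the guarded version of a schedule minimizing $\mathrm{cost}(\pi,\widehat G)$.

Markov's inequality, applied to the total length of the first $\lfloor\zeta T/\mu_i\rfloor$ samples, gives $P(r_i\le\zeta T/\mu_i)\le\zeta$. Outside this event, $\theta_i\le\varepsilon\mu_i/(nT)$. Given $r_i$, Lemma 1 shows that $(1-\varepsilon)G_i\le\widehat G_i\le(1+\varepsilon)G_i$, except with probability $2/(Ar_i\theta_i\varepsilon^2)\le\zeta$.

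Both properties hold for every $i$, except with probability $2n\zeta=\varepsilon^2/n$. By (15) and Claim 2, the expected cost of each later task is at most
$$\left(\frac{(1+\varepsilon)^{2n}}{(1-\varepsilon)^{n+1}}+\varepsilon\right)\mathrm{OPT}(S).$$
Adding the cost of the initial tasks gives a ratio that tends to $1$ as $\varepsilon\to0$. *Q.E.D.*
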